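# Bernstein–von Mises in Total Variation for Stochastic Gradient Descent without Convexity or Injected Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) can be tuned so that its stationary distribution has the same Gaussian weak limit as a Bayesian posterior. The posterior converges in total variation, whereas SGD on a fixed dataset composes finitely many deterministic maps, and such systems can have fractal stationary distributions. We show that SGD nevertheless obeys a Bernstein–von Mises theorem in total variation. The result covers smooth, non-concave log-likelihoods whose score depends non-degenerately on a continuously distributed part of the data. At a single mode, consistency of the stationary distribution is necessary and sufficient. For dissipative objectives with non-degenerate critical points, every stationary distribution has a density and is close in total variation to a mixture of Gaussians at the local maxima. We also identify the $n^{-1/2}$ term of the error, which does not depend on the batch size.

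## 1 Introduction

With a fixed step size, SGD fluctuates around an optimum, and Mandt et al. (2017) proposed using these fluctuations to quantify uncertainty. Negrea et al. (2022) justified the proposal through a joint limit in the step size and the sample size $n$. Their Corollary 2 shows that the rescaled stationary distributions, if tight, converge weakly to a Gaussian. For a suitable tuning this Gaussian is also the limit of the posterior, although the algorithm injects no noise.

The classical Bernstein–von Mises theorem is stronger, because it holds in total variation. We ask whether the same is true of SGD. Does a stationary iterate resemble a posterior draw on every event?

There are reasons for doubt. Given the data, a chain started at a point has finite support at all times. For two quadratic losses in one dimension, the stationary distribution is a Bernoulli convolution, and the existence of a density depends on the arithmetic of the step size (Erdős, 1939; Solomyak, 1995; Varjú, 2019). A local scaling limit cannot settle the question either: in Section 4.3, a change to the algorithm far from the optimum makes the stationary distribution purely atomic.

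We show that the answer is yes for a broad class of models, with no convexity assumption. Theorem 1 bounds the total variation error of any stationary distribution in terms of the mass it places away from the modes. Theorem 2 shows that this mass is negligible for dissipative objectives with non-degenerate critical points. The smoothness comes from the randomness of the dataset, which is drawn once and then reused forever.

### 1.1 Implications for sampling

Existing Gaussian approximations for SGD either use weaker metrics or rely on fresh continuous noise.

**Example 1.** X. Wang et al. (2025) quantify the scaling limit of Negrea et al. for smooth functionals of univariate paths. Z. Wang et al. (2026) and Seo (2026) obtain Wasserstein rates for stationary distributions. Bounds of these kinds are compatible with a stationary distribution that is singular to the posterior. Our results show that a stationary iterate can be coupled to equal an exact posterior draw with probability tending to one.

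**Example 2.** Merad and Gaïffas (2023) prove ergodicity in total variation when the gradient noise has a density component, and they exclude empirical objectives. Li and Wu (2026) prove a total variation Gaussian limit for least squares with independent Gaussian errors along the data stream. On a fixed dataset, the gradient noise is discrete and neither result applies.

### 1.2 Implications for optimization and iterated function systems

**Example 3.** Camuto et al. (2021) bound the generalization error of SGD by the Hausdorff dimension of its stationary distribution. In the setting of Theorem 2, that dimension equals the number of parameters. Shirokoff and Zaleski (2024) show, for separable objectives, that there are no more ergodic distributions than local optima. Theorem 2 gives this bound in large samples without separability.

**Example 4.** Absolute continuity is known for classes of self-similar measures (Kittle and Kogler, 2024) and for certain random surface diffeomorphisms (Brown et al., 2024). We need an estimate that is uniform in $n$, for nonlinear maps in any dimension that may expand away from the modes.

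Our proof borrows three ideas from that literature. Averaging a Fourier transform over parameters goes back to Kaufman (1968) and underlies the transversality method of Solomyak (1995). Tolerating a small proportion of non-transversal pairs of trajectories is due to Tsujii (2001); see also Avila et al. (2006). Comparing Gaussian smoothings at successive scales in $L^1$ follows Kittle (2024). Our additions are a transversality estimate based on how often individual observations are drawn, and a one-sided comparison across scales that pays only once for excursions from the modes.

### 1.3 Notation

For a signed measure, $\|\mu\|_{\rm TV}:=\sup_{|f|\le1}|\mu(f)|$. We write $\mathrm N(m,Q)$ for a Gaussian distribution and $\varphi_Q$ for the density of $\mathrm N(0,Q)$. A colon denotes full contraction of tensors. *With high probability* means with probability tending to one under the law of the data. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

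## 2 Stochastic gradient descent as a sampler

Let $X_1,\dots,X_n$ be i.i.d. from $P$. For a log-likelihood $\ell$, which may be misspecified, and a log-prior $r$, set
$$\mathcal L_n(\theta):=\frac1n\Big\{r(\theta)+\sum_{i=1}^n\ell(\theta;X_i)\Big\},\qquad\theta\in\mathbb R^d .$$
For a fixed symmetric positive definite preconditioner $\Gamma$, the SGD update is
$$\theta_t=\theta_{t-1}+\frac{h\Gamma}{2}\Big\{\frac1n\nabla r(\theta_{t-1})+\frac1b\sum_{i\in B_t}\nabla\ell(\theta_{t-1};X_i)\Big\}.\tag{1}$$
The batches $B_t$ are independent, and each consists of $b$ uniform draws with replacement from $\{1,\dots,n\}$. We use the tunings
$$h=2\gamma b/n,\qquad 1\le b\le n^{\mathfrak b},$$
with $\gamma>0$ and $\mathfrak b<1$ fixed. These give fluctuations on the statistical scale $n^{-1/2}$. Stationary distributions are always conditional on the data.

Let $\mathcal J(\theta):=-\mathbb E\nabla^{\otimes2}\ell(\theta;X)$ and $\mathcal I(\theta):=\operatorname{Cov}\nabla\ell(\theta;X)$. A *critical point* solves $\mathbb E\nabla\ell(\theta;X)=0$, and a *mode* is a critical point with $\mathcal J(\theta)\succ0$. Fix a finite nonempty set $\mathcal M=\{\theta^\star_a\}$ of modes at which $\mathcal I\succ0$.

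With high probability, $\mathcal L_n$ has a unique critical point $\hat\theta_a$ near each $\theta_a^\star$. Let $\hat{\mathcal J}_a:=-\nabla^{\otimes2}\mathcal L_n(\hat\theta_a)$, let $\hat{\mathcal I}_a$ be the empirical covariance of the scores at $\hat\theta_a$, and let $\hat Q_a$ solve
$$\Gamma\hat{\mathcal J}_a\hat Q_a+\hat Q_a\hat{\mathcal J}_a\Gamma=\gamma\,\Gamma\hat{\mathcal I}_a\Gamma .\tag{2}$$
The population version $Q_a$ is the stationary covariance found by Negrea et al.

Let $\pi_a$ be the signed measure of total mass one under which $z=\sqrt n(\theta-\hat\theta_a)$ has density
$$\varphi_{\hat Q_a}(z)\{1+n^{-1/2}\hat p_a(z)\}.$$
Here $\hat p_a$ is an odd polynomial of degree at most three, defined by the linear equation (B.1). It does not depend on $b$, and its coefficients converge in probability to those of a polynomial $p_a$.

## 3 Stationary distributions and their total variation limits

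### 3.1 Main results

The assumptions are given in Section 3.2, and proofs are in the appendices. For a small $\delta>0$, let $\mathcal N_a$ be the ball of radius $\delta$ around $\theta^\star_a$, and let $\mathcal N:=\bigcup_a\mathcal N_a$.

**Theorem 1 (Total variation approximation).** *Under Assumptions 1–3, there are $\delta,C>0$ with the following property. For every $\varepsilon>0$, with high probability, every stationary distribution $\nu$ of (1) satisfies*
$$\Big\|\nu-\sum_a\nu(\mathcal N_a)\pi_a\Big\|_{\rm TV}\le C\nu(\mathcal N^c)+n^{\varepsilon}\,\frac bn .$$

The radius $\delta$ does not shrink with $n$. Hence tightness on the scale $n^{-1/2}$ can be weakened to consistency.

**Corollary 1 (Bernstein–von Mises theorem).** *Suppose Assumptions 1–3 hold with $\mathcal M=\{\theta^\star\}$, and let $\nu^{(n)}$ be stationary distributions. The following statements, each understood in probability, are equivalent:*

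1. *$\nu^{(n)}$ converges weakly to the point mass at $\theta^\star$.*
2. *Under $\nu^{(n)}$, $\sqrt n(\theta-\hat\theta)$ converges weakly to $\mathrm N(0,Q)$.*
3. *$\|\nu^{(n)}-\mathrm N(\hat\theta,Q/n)\|_{\rm TV}\to0$.*

Under a global condition on the objective, no hypothesis on the stationary distribution is needed.

**Theorem 2 (Multimodal objectives).** *Suppose Assumptions 1–4 hold, with $\mathcal M$ the set of all modes. For every $\varepsilon>0$, with high probability:*

1. *Stationary distributions exist, and at most $|\mathcal M|$ of them are ergodic.*
2. *Every stationary distribution has a Lebesgue density.*
3. *Every stationary distribution satisfies $\nu(\mathcal N^c)\le C/n$ and*
$$\Big\|\nu-\sum_a\nu(\mathcal N_a)\pi_a\Big\|_{\rm TV}\le n^{\varepsilon}\,\frac bn .$$

The first step towards Theorem 1 holds for arbitrary data, including discrete data. Let $\phi_\sigma$ be the density of $\mathrm N(0,\sigma^2\Gamma)$.

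**Proposition 1 (Approximation at finite resolution).** *Under Assumption 1, for all small $\delta$ and with high probability, every stationary distribution $\nu$ and every $\sigma\in(0,1/n]$ satisfy*
$$\Big\|\nu*\phi_\sigma-\sum_a\nu(\mathcal N_a)\pi_a\Big\|_{\rm TV}\le C\nu(\mathcal N^c)+C\,\frac bn\log\frac1\sigma .$$

**Remark 1 (The role of continuous data).** Proposition 1 controls the first $o(n/b)$ digits of a stationary iterate. Total variation concerns all of its digits. The continuous part of the data is used only for the remaining scales.

### 3.2 Discussion of assumptions

The first assumption concerns smoothness in the parameter. We have not optimized the number of derivatives or moments.

**Assumption 1.** The functions $r$ and $\ell(\cdot;x)$ are $C^6$, and the derivatives of $r$ of orders 2 to 6 are bounded. There is a function $L$, with all moments finite under $P$, such that $|\nabla\ell(0;x)|\le L(x)$ and $\sup_\theta\|\nabla^{\otimes j}\ell(\theta;x)\|\le L(x)$ for $2\le j\le6$.

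The next two assumptions ask for a continuously distributed coordinate that moves the score in every direction.

**Assumption 2.** We have $X=(U,Y)$, where $U$ takes values in an open subset of $\mathbb R^q$ and has a Lebesgue density given $Y$. The score $\nabla\ell(\theta;u,y)$ is $C^2$ in $(\theta,u)$. Its first and second derivatives are bounded by $M(u,y)(1+|\theta|)^\beta$, where $\beta\ge1$ and the measurable function $M\ge L$ is continuous in $u$.

**Assumption 3.** For every $\theta\in\mathcal M$ and $e\ne0$, $\ \mathbb P\{e^\top\partial_u\nabla\ell(\theta;X)\ne0\}>0$.

This condition implies $\mathcal I(\theta)\succ0$, because a $C^1$ function has zero gradient almost everywhere on each level set. The last assumption is needed for Theorem 2 but not for Theorem 1.

**Assumption 4.** Both $\mathcal J$ and $\mathcal I$ are nonsingular at every critical point. For some $\alpha\in[0,1]$ and $c,R>0$, we have $|\nabla\ell(\theta;x)|\le L(x)(1+|\theta|)^\alpha$ and, with high probability,
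$$\theta^\top\nabla\mathcal L_n(\theta)\le-c|\theta|^{1+\alpha}\quad\text{for all }|\theta|\ge R .$$

In the next two examples, $y$ denotes the response, the covariate vector $x$ has all moments, $\mathbb E xx^\top\succ0$, and the prior is flat or Gaussian.

**Example 5 (Logistic regression).** Suppose both responses have positive probability given $x$. Suppose also that $x_1$ has a density given the other covariates, and that $\theta_1^\star\ne0$. Take $U=x_1$, and let $s$ be the logistic function evaluated at $x^\top\theta^\star$. Then
$$e^\top\partial_u\nabla\ell=(y-s)e_1-s(1-s)\theta^\star_1\,e^\top x .$$
If this vanishes for both responses, then $e_1=0$ and $e^\top x=0$. This verifies Assumption 3. Concavity gives Assumption 4 with $\alpha=0$.

**Example 6 (Robust regression).** Let $\ell=-\log\{1+(y-x^\top\theta)^2\}-\lambda_0|\theta-\theta_0|^2$ with any $\lambda_0>0$, and suppose $y$ has a density given $x$. The objective may have many modes. With $U=y$, the derivative $\partial_u\nabla\ell$ is almost surely a nonzero multiple of $x$, so the condition in Assumption 3 holds at every $\theta$. Assumption 4 holds with $\alpha=1$ for almost every $\theta_0$, by Sard's theorem.

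**Remark 2 (Noise at unstable points).** The condition on $\mathcal I$ in Assumption 4 cannot be dropped. In the model $\frac12\mathrm N(\theta,1)+\frac12\mathrm N(-\theta,1)$ with a flat prior, every score vanishes at $\theta=0$. The point mass at zero is then stationary.

## 4 Practical implications of the total variation limit

### 4.1 Sampling

Take $h=4b/n$ and $\Gamma=\mathcal I(\theta^\star)^{-1}$, as in the first row of Table 1 of Negrea et al. Then $Q=\mathcal J(\theta^\star)^{-1}$. Suppose the posterior $\Pi^{(n)}$ satisfies the usual conclusion $\|\Pi^{(n)}-\mathrm N(\hat\theta,Q/n)\|_{\rm TV}\to0$ (see Kleijn and van der Vaart, 2012). By Corollary 1, every consistent sequence of stationary distributions satisfies
$$\|\nu^{(n)}-\Pi^{(n)}\|_{\rm TV}\to0\quad\text{in probability.}$$
Thus no test can asymptotically distinguish a stationary iterate from a posterior draw, even with access to the dataset. The choice $\Gamma=\mathcal J(\theta^\star)^{-1}$ gives the same conclusion for the Gaussian with sandwich covariance.

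### 4.2 Batch size

In Theorem 2, suppose there is one mode and $\mathfrak b<1/2$. Then
$$\sqrt n\,\|\nu^{(n)}-\mathrm N(\hat\theta,\hat Q/n)\|_{\rm TV}\to\int|p|\,\varphi_Q\quad\text{in probability.}$$
The limit is the same for all these batch sizes. Larger batches make each increment more nearly Gaussian, but they leave the leading stationary error unchanged.

The limit can be positive, so the rate $n^{-1/2}$ is sharp. For example, take $\ell=-(x-\theta)^2/2$, $\Gamma=1$ and $h=4b/n$, with data of unit variance and third cumulant $\kappa_3$. Equation (B.1) gives $p(z)=\frac29\kappa_3(z^3-3z)$.

### 4.3 Constrained parameter spaces

Negrea et al. argue that projection onto a constraint set does not change the scaling limit at an interior optimum. It can change the total variation limit.

Take $\ell=-(x-\theta)^2/2$, $r=0$, $\Gamma=1$ and standard normal data, and project each iterate onto $[-1,1]$. With high probability, projection can only reduce the distance to $\hat\theta$, so $\int(\theta-\hat\theta)^2\,d\nu=O_p(1/n)$.

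With high probability, some $X_i$ also exceeds 1. A long enough run of batches containing only that observation maps the whole interval to the point 1. In a stationary chain, such a run has almost surely occurred in the past. The current state is therefore the image of 1 under finitely many updates. Hence $\nu$ is carried by a countable set and is singular to the posterior.

## 5 Discussion

Our results show that the agreement between tuned SGD and its Gaussian target extends to all events, and that neither injected noise nor convexity is required. They concern stationary distributions, in fixed dimension, with batches drawn with replacement.

Two questions remain. For purely discrete data we prove only Proposition 1. Removing the smoothing there would involve Bernoulli convolutions with ratio close to one. We also do not identify the mixture weights in Theorem 2. These are a matter of large deviations (see Azizian et al., 2024), and we do not claim that they match the posterior weights.

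## A Additional definitions and technical results

### A.1 Conventions

The change of variables $\theta\mapsto\Gamma^{-1/2}\theta$ preserves the assumptions, so we take $\Gamma=I$. Put
$$\eta:=\frac{\gamma b}{n},\qquad g_i:=\nabla\ell(\cdot;X_i)+\frac{\nabla r}n,\qquad \bar g:=\nabla\mathcal L_n,\qquad S_j:=\frac1n\sum_i(g_i-\bar g)^{\otimes j}.$$
The update map is $f_B:=\mathrm{id}+(\gamma/n)\sum_{i\in B}g_i$, and $\mathsf K$ denotes the transition kernel. After enlarging $L$ and $M$, the number $L_i:=L(X_i)\ge1$ bounds $|g_i(0)|$ and the derivatives of $g_i$ of orders 1 to 5. Let $\bar L_B$ be its average over a batch.

Fix $0<\varepsilon<\min(1-\mathfrak b,1/10)$, and take $n$ large throughout. With high probability, $\max_iL_i\le n^\varepsilon$ and $n^{-1}\sum_iL_i^4\le C$. The empirical averages below converge locally uniformly, by the law of large numbers and Assumption 1. Since $\eta n^\varepsilon\to0$, each $f_B$ is a diffeomorphism of $\mathbb R^d$, and
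$$\operatorname{Lip}(f_B^{\pm1})\le e^{2\eta\bar L_B},\qquad 1+|f_B^{\pm1}(\theta)|\le e^{2\eta\bar L_B}(1+|\theta|).\tag{A.1}$$

### A.2 Marked observations

For Theorem 1 we use the randomness of only a few observations, which we call *marked*. For Proposition 1, no observation is marked.

By Assumption 3, the support of the law of $\partial_u\nabla\ell(\theta_a^\star;X)$ contains matrices $G_{a,1},\dots,G_{a,d}$ with no common left null vector. Hence, for some $c_0>0$,
$$\max_l|G_{a,l}^\top e|\ge5c_0|e|\quad\text{for all }a\text{ and }e.\tag{A.2}$$
For each label $(a,l)$, there is a set $O_{a,l}\times\mathcal Y_{a,l}$ of positive probability, with $O_{a,l}$ a closed cube, on which $M$ is bounded and $\|\partial_u\nabla\ell(\theta^\star_a;\cdot)-G_{a,l}\|\le c_0$. Indeed, by continuity in $u$, countably many products with these two properties cover the set where the last inequality is strict.

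Let $f(u\mid y)$ be the conditional density of $U$. Shrink $\mathcal Y_{a,l}$, keeping positive probability, so that $\int_{O_{a,l}}\min(f,1)\,du$ is bounded below on it. Let $P_{a,l}$ be the probability measure on $O_{a,l}\times\mathcal Y_{a,l}$ proportional to $\min(f,1)\,du\,P_Y(dy)$. Under $P_{a,l}$, the conditional density of $U$ is bounded.

The distribution $P$ is a mixture of the $P_{a,l}$, with positive weights, and one further distribution. Generate the data together with their mixture labels. With high probability, each label occurs at least
$$m:=\lceil n^{4\varepsilon}\rceil$$
times. Mark the first $m$ observations with each label.

We condition on the labels, the unmarked observations and the marked $Y_i$. The remaining vector $u=(U_i)_{i\text{ marked}}$ lies in a box $\mathcal O$ of dimension $O(m)$, and its density is at most $C^m$. For marked $i$, write $G_i(\theta):=\partial_{u_i}g_i(\theta)$.

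### A.3 Regular windows

Fix a small $\rho>0$. Let $\mathcal B_a$ be the closed ball of radius $\rho$ around $\theta^\star_a$, and let $\mathcal B:=\bigcup_a\mathcal B_a$. Choose $\delta$ so that, in the new coordinates, $\mathcal N_a$ lies within $\rho/2$ of $\theta_a^\star$.

A *window* consists of $w:=\lfloor\rho^2/\eta\rfloor$ consecutive batches, and so contains $wb\asymp n$ draws. Let $\operatorname{av}$ denote the sum over its unmarked draws, divided by $wb$. The window is *regular* if no marked index is drawn more than $\log n$ times and, for all $a$,
$$\operatorname{av}L_i\le\mathbb EL+1,\qquad|\operatorname{av}g_i(\theta_a^\star)|\le\rho^2,\qquad\|\operatorname{av}\nabla g_i(\theta_a^\star)+\mathcal J(\theta_a^\star)\|\le\rho^2 .$$
Regularity does not depend on $u$ or on the state of the chain.

**Lemma 1.** *For small $\rho$, there is $\lambda<1$ such that the following holds with high probability. A window is irregular with probability at most $n^{-10}$. For every regular window and every $u\in\mathcal O$:*

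1. *$\sum_t\eta\bar L_{B_t}\le C\rho^2$, with $C$ independent of $\rho$.*
2. *A trajectory started in $\mathcal B_a$ stays within $2\rho$ of $\theta_a^\star$ during the window.*
3. *The composite map $F$ of the window sends $\mathcal B_a$ into itself, and $\|\nabla F\|\le\lambda$ on $\mathcal B_a$.*

*Proof.* The conditional means of the three averages converge to their population values, and the summands are $O(n^\varepsilon)$. By Hoeffding's inequality, the displayed conditions fail with probability at most $C\exp(-cn^{1-2\varepsilon})$. The count of a marked index is binomial with bounded mean, so it exceeds $\log n$ with probability smaller than any power of $1/n$. This proves the probability bound.

In a regular window, the marked draws change each average by $O(m\log n/n)=o(1)$, uniformly in $u$. This gives claim 1. By (A.1), a trajectory started in $\mathcal B_a$ moves by $O(\rho^2)$, which gives claim 2.

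Put $\tau:=w\eta\in[\rho^2/2,\rho^2]$. Expanding the product of Jacobians and the sum of increments gives
$$\nabla F=I-\tau\mathcal J(\theta_a^\star)+O(\tau\rho)\ \text{ on }\mathcal B_a,\qquad F(\theta_a^\star)=\theta_a^\star+O(\tau\rho^2),$$
with constants independent of $\rho$. Let $\kappa$ be the smallest eigenvalue among the $\mathcal J(\theta_a^\star)$. For small $\rho$, on $\mathcal B_a$ we have $\|\nabla F\|\le1-\kappa\tau/2$ and
$$|F-\theta_a^\star|\le(1-\kappa\tau/2)\rho+C\tau\rho^2\le\rho .$$
Take $\lambda=1-\kappa\rho^2/4$. ∎

## B Proof of Proposition 1

We show that each $\pi_a$ is almost invariant in total variation, and then use the contraction in Lemma 1.

### B.1 The correction polynomial

Fix a mode and drop its subscript. With all coefficients evaluated at $\hat\theta$, define
$$\mathcal A_0f:=\nabla\cdot(\hat{\mathcal J}z\,f)+\tfrac\gamma2S_2:\nabla^{\otimes2}f,$$
$$\mathcal A_1f:=-\tfrac12\nabla\cdot(\nabla^{\otimes2}\bar g[z,z]\,f)+\tfrac\gamma2\nabla^{\otimes2}:(\nabla S_2[z]\,f)-\tfrac{\gamma^2}6S_3:\nabla^{\otimes3}f .$$
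Write $\varphi=\varphi_{\hat Q}$. Equation (2) gives $\mathcal A_0\varphi=0$ and
$$\varphi^{-1}\mathcal A_0(p\varphi)=\tfrac\gamma2S_2:\nabla^{\otimes2}p-(\hat Q\hat{\mathcal J}\hat Q^{-1}z)\cdot\nabla p .$$
On odd polynomials of degree at most three, this operator is block triangular by degree. Its eigenvalues are the negatives of sums of one or three eigenvalues of $\hat{\mathcal J}$, so it is invertible. Since $\varphi^{-1}\mathcal A_1\varphi$ is such a polynomial, the equation
$$\mathcal A_0(\hat p\varphi)=-\mathcal A_1\varphi\tag{B.1}$$
has a unique solution $\hat p$ in this class. Its coefficients are continuous functions of the empirical averages, and therefore converge.

### B.2 Approximate invariance

**Lemma 2.** *With high probability, $\|\pi\mathsf K-\pi\|_{\rm TV}\le C\eta^2$.*

*Proof.* Work in the variable $z$, and identify $\pi$ with its density. The increment is
$$\Delta(z)=\gamma n^{-1/2}\sum_{i\in B}g_i(\hat\theta+z/\sqrt n).$$
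It satisfies
$$\mathbb E|\Delta(z)|^4\le C\eta^2(1+|z|)^4,\qquad\|\nabla^{\otimes j}\Delta\|\le\eta\bar L_B\le\tfrac12\quad(1\le j\le5).\tag{B.2}$$
Let $f\in C_c^\infty$ with $|f|\le1$. Expand $f(z+\Delta)$ to third order and integrate against $\pi$. The remainder is
$$\int_0^1\frac{(1-t)^3}6\,\mathbb E\int\nabla^{\otimes4}f(z+t\Delta(z)):\Delta(z)^{\otimes4}\,\pi(z)\,dz\,dt .$$
Substitute $y=z+t\Delta(z)$ and integrate by parts four times. By (B.2), this change of variables and its inverse have bounded derivatives of orders 1 to 5. The remainder is therefore at most
$$C\sum_{j=0}^4\mathbb E\|\nabla^{\otimes j}(\Delta^{\otimes4}\pi)\|_{L^1}\le C\eta^2,$$
by (B.2) and Hölder's inequality.

The first three cumulants of $\Delta(z)$ are $\eta\sqrt n\,\bar g$, $\eta\gamma S_2$ and $\eta\gamma^2n^{-1/2}S_3$, evaluated at $\hat\theta+z/\sqrt n$. Expanding at $\hat\theta$ and using $1/n\le\eta/\gamma$, we obtain
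$$\begin{aligned}\mathbb E\Delta&=\eta\{-\hat{\mathcal J}z+\tfrac12n^{-1/2}\nabla^{\otimes2}\bar g[z,z]\}+O(\eta^2),\\ \mathbb E\Delta^{\otimes2}&=\eta\gamma\{S_2+n^{-1/2}\nabla S_2[z]\}+O(\eta^2),\\ \mathbb E\Delta^{\otimes3}&=\eta\gamma^2n^{-1/2}S_3+O(\eta^2).\end{aligned}$$
Each remainder and its first three derivatives are bounded by $C\eta^2(1+|z|)^C$. Integrating these three terms by parts gives
$$\|\pi\mathsf K-\pi-\eta(\mathcal A_0+n^{-1/2}\mathcal A_1)\pi\|_{\rm TV}\le C\eta^2 .$$
By (B.1), $(\mathcal A_0+n^{-1/2}\mathcal A_1)\pi=n^{-1}\mathcal A_1(\hat p\varphi)$, which has norm $O(\eta)$. ∎

### B.3 Completion of the proof

Put $\bar\pi:=\sum_a\nu(\mathcal N_a)\pi_a$. Run the chain for $j=\lceil C\log(1/\sigma)\rceil$ windows, with $C$ chosen so that $\lambda^j\le\sigma^2$.

If all these windows are regular, their composite map $F$ sends $\mathcal B_a$ to within $\sigma^2$ of $F(\theta_a^\star)$. The measure $\nu|_{\mathcal N_a}-\nu(\mathcal N_a)\pi_a$ has total mass zero, and its variation outside $\mathcal B_a$ is at most $Ce^{-cn}$. Translating $\phi_\sigma$ by $\sigma^2$ changes it by at most $C\sigma$ in $L^1$. Averaging over the batches,
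$$\|\{(\nu-\bar\pi)\mathsf K^{jw}\}*\phi_\sigma\|_{\rm TV}\le\nu(\mathcal N^c)+C\sigma+Ce^{-cn}+Cjn^{-10}.$$
Finally, $\nu\mathsf K^{jw}=\nu$, Lemma 2 gives $\|\bar\pi\mathsf K^{jw}-\bar\pi\|_{\rm TV}\le Cj\eta$, and a second-order Taylor expansion gives $\|\bar\pi*\phi_\sigma-\bar\pi\|_{\rm TV}\le Cn\sigma^2\le C/n$. The triangle inequality completes the proof. ∎

## C Proof of Theorem 1

We must show that removing the smoothing in Proposition 1 changes $\nu$ very little. The proof has four stages.

- Section C.2 shows that a trajectory which is usually near the modes is usually not very sensitive to the marked observations.
- Section C.3 deduces that trajectories with nearby endpoints rarely have the same sensitivities.
- Section C.4 averages over the marked observations to compare two consecutive smoothing scales.
- Section C.5 sums over all scales.

### C.1 Additional notation used in the proof

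A *block* consists of $T:=\lceil\sqrt{\log n}\rceil$ windows, and is regular if all its windows are. This choice gives
$$\lambda^T\log n\to0,\qquad e^{CT}=n^{o(1)} .$$
Fix an integer $N\ge m$. A *word* is a sequence of batches forming $N$ blocks. Block $j$ ends at time $t_j:=jTw$, and $k:=t_N$. Put
$$\Lambda=\Lambda_N:=\exp(Nn^{2\varepsilon}),\qquad R_N:=\exp(3NTn^\varepsilon).$$
We write $\Lambda^{o(1)}$ for any quantity bounded by $\exp(CNTn^\varepsilon)$. This includes all fixed powers of $n$ and $k$. Every estimate below is uniform in $N\ge m$.

Let $\theta_t$ be the trajectory determined by a starting point $x$, a vector $u\in\mathcal O$ and a word. Let $A_t:=\nabla f_{B_t}(\theta_{t-1})$, and let $n_{t,i}$ be the multiplicity of $i$ in $B_t$. For marked $i$, the sensitivity $V_{t,i}:=(n/\gamma)\,\partial\theta_t/\partial u_i$ satisfies
$$V_{t,i}=A_tV_{t-1,i}+n_{t,i}G_i(\theta_{t-1}),\qquad V_{0,i}=0.\tag{C.1}$$
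We have $\sum_{t\le k}\eta\bar L_{B_t}\le NTn^\varepsilon$. Hence (A.1), Assumption 2 and the chain rule show that, for $|x|\le R_N$ and every word,
$$|\theta_t|+\|\nabla_{(x,u)}\theta_t\|+\|\nabla^{\otimes2}_{(x,u)}\theta_t\|\le\Lambda^{o(1)}\qquad(t\le k).\tag{C.2}$$

For $\rho'\in[\rho/2,\rho]$, define
$$\operatorname{cost}_j(\rho'):=\mathbf 1\{\operatorname{dist}(\theta_{t_{j-1}},\mathcal M)>\rho'\}+n\,\mathbf 1\{\text{block }j\text{ is irregular}\}.$$
A word is *$\rho'$-admissible* for $(x,u)$ if
$$\sum_{j=N-l+1}^N\operatorname{cost}_j(\rho')\le\varepsilon_0\,l\quad\text{for all }1\le l\le N,$$
where the constant $\varepsilon_0\in(0,1)$ is chosen in Lemma 3. Decreasing $\rho'$ strengthens this requirement. The case $l=1$ and Lemma 1 show that an admissible trajectory ends in $\mathcal B$. By (A.1), it therefore starts at a point with $|x|\le R_N$.

### C.2 Control of the sensitivities

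Call a block *good* if it is regular and starts in $\mathcal B$. Call block $j$ *calm* if it is good and $\max_i\|V_{t_{j-1},i}\|\le2C_1\log n$.

**Lemma 3.** *There are constants $C_1$ and $\varepsilon_0$, independent of $\varepsilon$, such that every $\rho$-admissible word has at least $N/2$ calm blocks.*

*Proof.* Write $\operatorname{cost}_j=\operatorname{cost}_j(\rho)$, and set
$$y_j:=(1+|\theta_{t_j}|)^\beta+\max_i\|V_{t_j,i}\|/\log n .$$
In a good block, each window multiplies $\|V_{t,i}\|$ by at most $\lambda$ and adds at most $C\log n$, by Lemma 1 and (C.1). Hence $y_j\le\lambda^Ty_{j-1}+C_1$ for a constant $C_1\ge\sup_{\mathcal B}(1+|\theta|)^\beta$.

In any regular block, $\sum\eta\bar L_{B_t}\le CT$, and each marked index is drawn at most $T\log n$ times. In an irregular block, these quantities are at most $Tn^\varepsilon$ and $CTn$. Thus (A.1) and (C.1) give $y_j\le\exp(CT\operatorname{cost}_j)\,y_{j-1}$ whenever block $j$ is not good.

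Let $v_j:=\log^+\{y_j/(2C_1)\}$. Then
$$v_j\le(v_{j-1}-cT)^+\ \text{ for good blocks},\qquad v_j\le v_{j-1}+CT\operatorname{cost}_j\ \text{ otherwise}.$$
Applying (A.1) backwards from the start of the first good block gives $v_0\le CT\sum_j\operatorname{cost}_j$.

Each good block with $v_j>0$ decreases $v$ by at least $cT$. There are therefore at most $C\sum_j\operatorname{cost}_j\le C\varepsilon_0N$ such blocks. At most $\varepsilon_0N$ blocks are not good. A good block $j$ is calm if $j=1$ or $v_{j-1}=0$. Hence at most $(C+2)\varepsilon_0N$ blocks are not calm, and we choose $\varepsilon_0$ accordingly. ∎

### C.3 Anti-concentration of the sensitivities

Primes denote quantities belonging to a second word, and $\Pr$ denotes probability over words.

**Lemma 4.** *Fix $x$, $u\in\mathcal O$ and a unit vector $e$. Let $\mathcal S$ be a set of $\rho$-admissible words, any two of which satisfy*
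$$|\theta_k-\theta_k'|\le\Lambda^{-3},\qquad\max_i|(V_{k,i}-V'_{k,i})^\top e|\le2\Lambda^{-3}.$$
*Then $\Pr(\mathcal S)\le\Lambda^{-n^\varepsilon}$.*

*Proof.* Put $\xi_t:=(A_k\cdots A_{t+1})^\top e$ and $\zeta_{t,i}:=V_{t,i}^\top\xi_t$. By (C.1),
$$\zeta_{t,i}-\zeta_{t-1,i}=n_{t,i}\,G_i(\theta_{t-1})^\top\xi_t .\tag{C.3}$$

*Step 1: later blocks almost determine these quantities.* Suppose two words in $\mathcal S$ agree after time $t$. Run their common maps backwards from time $k$. By (A.1), their states at times $t,\dots,k$ differ by at most $\Lambda^{-3+o(1)}$. The derivative bounds, together with (C.3), then give the same estimate for $\xi_t$ and $\zeta_{t,i}$. Since $|\xi_t|^{\pm1}\le\Lambda^{o(1)}$, all these differences are at most $\Lambda^{-1}\min(1,|\xi_t|,|\xi_t'|)$.

*Step 2: a test for each block.* Fix $j$ and a choice of blocks $j+1,\dots,N$ that occurs in $\mathcal S$. Select one word of $\mathcal S$ with this ending. Let $\bar\theta,\bar\xi,\bar\zeta_i$ be its values at time $t_j$.

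Let $\theta_a^\star$ be a mode nearest to $\bar\theta$. By (A.2), choose $l$ with $|G_{a,l}^\top\bar\xi|\ge5c_0|\bar\xi|$. For each of the $m$ marked indices $i$ with label $(a,l)$, define an event $E_i$ as follows.

- If $|\bar\zeta_i|\ge c_0|\bar\xi|$, then $E_i$ says that $i$ is not drawn in block $j$.
- Otherwise, $E_i$ says that $i$ is drawn exactly once in block $j$, and that this draw is in the last window.

Block $j$ *passes* if none of these events occurs. If the later blocks do not occur in $\mathcal S$, it does not pass.

*Step 3: every calm block of a word in $\mathcal S$ passes.* By Step 1, such a block ends in $\mathcal B_a$, for the index $a$ chosen above, and so it also starts there. Lemma 1 gives
$$|\zeta_{t_{j-1},i}|\le2C_1(\log n)\lambda^T|\xi_{t_j}|=o(|\bar\xi|).$$
Summing (C.3) over the block yields
$$\sum_{t=t_{j-1}+1}^{t_j}n_{t,i}\,G_i(\theta_{t-1})^\top\xi_t=\bar\zeta_i+o(|\bar\xi|).$$
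In the first case of Step 2, $E_i$ makes the left side zero, which is impossible.

In the second case, $E_i$ leaves a single term, from the last window. For small $\rho$, Lemma 1 gives $\|G_i(\theta_{t-1})-G_{a,l}\|\le2c_0$ and $|\xi_t-\bar\xi|\le C\rho^2|\bar\xi|$, with $C$ independent of $\rho$. That term therefore has norm at least $2c_0|\bar\xi|$. This contradicts $|\bar\zeta_i|<c_0|\bar\xi|$.

*Step 4: passing is unlikely.* Condition on the later blocks. Consider the counts of all indices in the last window of block $j$, and their counts in the rest of that block. These are distributed as independent Poisson variables conditioned on the two totals. The Poisson means are $\mu:=wb/n\asymp1$ and $(T-1)\mu$. By Stirling's formula, the conditioning event has probability at least $n^{-2}$.

Under the Poisson law the $E_i$ are independent, and each has probability at least $\min(1,\mu)e^{-\mu T}=n^{-o(1)}$. The conditional probability of passing is therefore at most
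$$n^2\exp(-n^{4\varepsilon-o(1)})\le\exp(-4n^{3\varepsilon}).$$
By Lemma 3 and Step 3, every word of $\mathcal S$ has at least $N/2$ passing blocks. Reveal the blocks from last to first, and take a union bound over the positions of the passing blocks. This gives
$$\Pr(\mathcal S)\le2^N\exp(-2Nn^{3\varepsilon})\le\Lambda^{-n^\varepsilon}.\qquad∎$$

### C.4 Comparison of consecutive scales

Set $\sigma_N:=\Lambda_N^{-20}$ and $\rho_N:=\frac\rho2(1+1/N)$. Define the sub-probability kernel
$$\mathsf K_N^{\rho'}(x,A):=\Pr\{\text{the word is }\rho'\text{-admissible for }(x,u),\ \theta_k\in A\}.$$

**Lemma 5.** *For each $N\ge m$, outside a set of $u$ of conditional probability at most $\Lambda_N^{-1}$, every $x\in\mathbb R^d$ satisfies*
$$\int\Big(\mathsf K_N^{\rho_{N+1}}(x,\cdot)*\phi_{\sigma_{N+1}}-\mathsf K_N^{\rho_N}(x,\cdot)*\phi_{\sigma_N}\Big)^+\le\Lambda_N^{-1}.$$

*Proof.* Both kernels vanish when $|x|>R_N$. Take a $\Lambda^{-26}$-net of the ball $|x|\le R_N$ with at most $\Lambda^{27d}$ points. Cover $\mathcal O$ by grid cubes of side $\Lambda^{-13}$, and choose a point $\bar u\in\mathcal O$ in each. These cubes have total volume at most $C^m$.

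Fix a cube and a net point $\bar x$. Consider $x$ within $\Lambda^{-26}$ of $\bar x$, and $u=\bar u+\Lambda^{-13}s\in\mathcal O$ with $\|s\|_\infty\le1$.

*Step 1: freeze the set of words.* Let $\mathcal W$ be the set of words that are $\frac12(\rho_N+\rho_{N+1})$-admissible for $(\bar x,\bar u)$. By (C.2), the trajectories for $(x,u)$ and $(\bar x,\bar u)$ differ by at most $\Lambda^{-12}\le\frac12(\rho_N-\rho_{N+1})$. Since regularity does not depend on $(x,u)$,
$$\{\rho_{N+1}\text{-admissible for }(x,u)\}\subseteq\mathcal W\subseteq\{\rho_N\text{-admissible for }(x,u)\}.$$
Let $\mu$ be the law of $\theta_k(x,u)$ restricted to $\mathcal W$, and put $\Phi:=\phi_{\sigma_{N+1}}-\phi_{\sigma_N}$. By the two inclusions, it suffices to show $\|\mu*\Phi\|_{L^1}\le\Lambda^{-1}$.

*Step 2: linearize.* From now on, evaluate $\theta_k$ and $V_{k,i}$ at $(\bar x,\bar u)$. For any $s$, let $\mu_s$ be the law, restricted to $\mathcal W$, of
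$$\theta_k+\frac\gamma n\Lambda^{-13}\sum_iV_{k,i}s_i .$$
For the pairs $(x,u)$ under consideration, (C.2) shows that this differs from the true endpoint by at most $\Lambda^{-25}$. Since $\sigma_{N+1}\ge\Lambda^{-21}$,
$$\|(\mu-\mu_s)*\Phi\|_{L^1}\le C\Lambda^{-4}.$$

*Step 3: remove the low frequencies.* Take a Schwartz function whose Fourier transform equals one on the unit ball. Let $\psi$ be its mass-preserving dilation to scale $\Lambda^{-18}$, and put $\chi:=\Phi-\Phi*\psi$. Then $\hat\chi(\xi)=0$ for $|\xi|\le\Lambda^{18}$, and
$$\|\Phi*\psi\|_{L^1}\le C\sigma_N\Lambda^{18}=C\Lambda^{-2},\qquad\int_{|y|>1}|\chi|\le C\Lambda^{-18},\qquad\|\chi\|_{L^2}\le\Lambda^{11d}.$$
For $\|s\|_\infty\le1$, the measure $\mu_s$ is supported within distance one of $\mathcal B$. The Cauchy–Schwarz inequality therefore gives
$$\|\mu*\Phi\|_{L^1}\le C\|\mu_s*\chi\|_{L^2}+C\Lambda^{-2}.\tag{C.4}$$

*Step 4: average over $s$.* Partition $\mathcal B$ into $O(\Lambda^{3d})$ cells of diameter at most $\Lambda^{-3}$. For a cell $D$, let $\mu_{s,D}$ be the part of $\mu_s$ that comes from words with $\theta_k\in D$. If $s$ is standard Gaussian, then
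$$\mathbb E_s|\hat\mu_{s,D}(\xi)|^2\le\sum_{\omega,\omega'}\Pr(\omega)\Pr(\omega')\exp\Big\{-\frac{\gamma^2}{2n^2\Lambda^{26}}\sum_i|(V_{k,i}-V'_{k,i})^\top\xi|^2\Big\},$$
where both words range over $\mathcal W$ and end in $D$.

Let $|\xi|\ge\Lambda^{18}$ and $e=\xi/|\xi|$. For each $\omega'$, the words $\omega$ with $\max_i|(V_{k,i}-V'_{k,i})^\top e|\le\Lambda^{-3}$ have probability at most $\Lambda^{-n^\varepsilon}$, by Lemma 4. For all other words, the exponential factor is at most $e^{-\Lambda}\le\Lambda^{-n^\varepsilon}$. Plancherel's theorem and summation over the cells give
$$\mathbb E_s\|\mu_s*\chi\|_{L^2}\le C\Lambda^{14d-n^\varepsilon/2}.$$

*Step 5: return to the law of the data.* Call $s$ exceptional if $\|\mu_s*\chi\|_{L^2}>\Lambda^{-2}$ for some net point. By Markov's inequality, the exceptional set has Gaussian probability at most $\Lambda^{C-n^\varepsilon/2}$.

On $\{\|s\|_\infty\le1\}$, Lebesgue measure is at most $C^m$ times Gaussian measure. Sum over the grid cubes and use the bound $C^m$ on the density of $u$. Since $N\ge m$, the exceptional values of $u$ have conditional probability at most
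$$C^m\Lambda^{C-n^\varepsilon/2}\le\Lambda^{-1}.$$
For all other $u$, (C.4) proves the claim. ∎

### C.5 Summation over scales

Since $\sum_{N\ge m}\Lambda_N^{-1}\le n^{-2}$, with high probability Lemma 5 holds for all $N\ge m$ at once. On this event, let $\nu$ be any stationary distribution and put $\nu_N:=\nu\mathsf K_N^{\rho_N}$. By stationarity,
$$\nu_N\le\nu,\qquad\nu_{N+1}\le\nu\mathsf K_N^{\rho_{N+1}},$$
where the second inequality follows by dropping the first block. Integrating Lemma 5 against $\nu$ and telescoping,
$$\int(\nu_N*\phi_{\sigma_N}-\nu*\phi_{\sigma_m})^+\le n^{-2}\qquad(N\ge m).\tag{C.5}$$

It remains to bound the mass missing from $\nu_N$. The maximal ergodic inequality states that a stationary nonnegative sequence $(Z_j)$ satisfies
$$\mathbb P\Big\{\sup_l\frac1l\sum_{j\le l}Z_j>\varepsilon_0\Big\}\le\frac{\mathbb EZ_1}{\varepsilon_0}.$$
Apply it to the costs, at radius $\rho/2$, of the blocks preceding time zero in a two-sided stationary chain. Uniformly in $N$, we obtain
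$$\|\nu-\nu_N\|_{\rm TV}\le\{\nu(\mathcal N^c)+Tn^{-9}\}/\varepsilon_0 .$$
The function $\nu*\phi_{\sigma_N}-\nu*\phi_{\sigma_m}$ integrates to zero, so its $L^1$ norm is twice the integral of its positive part. Together with (C.5), this gives
$$\|\nu*\phi_{\sigma_N}-\nu*\phi_{\sigma_m}\|_{\rm TV}\le C\nu(\mathcal N^c)+1/n .$$
Let $N\to\infty$. Total variation is lower semicontinuous under weak convergence, so the same bound holds for $\|\nu-\nu*\phi_{\sigma_m}\|_{\rm TV}$.

Finally, $\log(1/\sigma_m)\le40n^{6\varepsilon}$. Proposition 1 now gives the theorem with $n^{7\varepsilon}$ in place of $n^\varepsilon$, and $\varepsilon$ can be taken arbitrarily small. ∎

## D Proof of Corollary 1

Statement 3 implies statement 2, and statement 2 implies statement 1 because $\hat\theta\to\theta^\star$. Under statement 1, $\nu^{(n)}(\mathcal N^c)\to0$. Theorem 1 with $\varepsilon<1-\mathfrak b$ then gives $\|\nu^{(n)}-\pi\|_{\rm TV}\to0$. Statement 3 follows from $\hat Q\to Q$ and $\hat p\to p$. ∎

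## E Proof of Theorem 2

That small-step stationary distributions avoid unstable points is a classical phenomenon (Fort and Pagès, 1999). We need a rate for a random objective, and obtain it from a Lyapunov function.

### E.1 Construction of a Lyapunov function

By Assumption 4, the critical points are isolated and lie in a compact set. They are therefore finite in number, and the global maximizer of the population objective is a mode. With high probability, $\mathcal L_n$ has exactly one critical point near each of them and no others. Writing $\hat{\mathcal C}$ for this set, we also have
$$|\bar g(\theta)|\ge c\min\{1,\operatorname{dist}(\theta,\hat{\mathcal C})\},\qquad\operatorname{tr}S_2(\theta)\le C(1+|\bar g(\theta)|^2).\tag{E.1}$$
We define $F$ by modifying $\mathcal L_n$ in small disjoint balls around the points $\hat\theta\in\hat{\mathcal C}$. Write $z=\theta-\hat\theta$.

*Near a local maximum*, the function $H:=\mathcal L_n(\hat\theta)-\mathcal L_n$ is of order $|z|^2$. Set $F:=\mathcal L_n(\hat\theta)-\psi(H)$. Here $\psi$ is a fixed smooth function with $\psi'>0$ on $(0,\infty)$, with $\psi(t)=t^2$ near zero, and with $\psi(t)=t$ above a threshold so small that $F=\mathcal L_n$ near the boundary of the ball. Then $\nabla F\cdot\bar g=\psi'(H)|\bar g|^2$.

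*Near any other critical point*, let $v$ be a unit eigenvector of $\nabla^{\otimes2}\mathcal L_n(\hat\theta)$ with positive eigenvalue. Set
$$F:=\mathcal L_n+K\chi(z)(v^\top z)^2,$$
where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals one near zero. Since $\mathcal I\succ0$ at the corresponding population critical point, we can fix $K$ so that
$$\nabla^{\otimes2}F(\hat\theta):S_2(\hat\theta)\ge2 .$$
Choose $\chi$ supported in $\{|z|\le\delta_1\}$ with $|z||\nabla\chi(z)|\le\delta_1$, by letting it vary slowly in $\log|z|$. Positivity of the eigenvalue gives $(v^\top z)(v^\top\bar g)\ge-C|z|^3$. Hence, for small fixed $\delta_1$,
$$\nabla F\cdot\bar g\ge|\bar g|^2-CK\delta_1|z|^2\ge\tfrac12|\bar g|^2 .$$

The function $F$ is bounded above. Its second and third derivatives are bounded uniformly in $n$.

### E.2 The drift inequality

The increment $\Delta=f_B(\theta)-\theta$ has mean $\eta\bar g$ and covariance $\gamma\eta S_2/n$. Near a point of $\hat{\mathcal C}$,
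$$\mathbb E|\Delta|^j\le C\{\eta^j|z|^j+(\eta/n)^{j/2}\},\qquad j=2,3,4 .$$
Fix a sufficiently small $\delta_2>0$. There are three regions.

*Within $\delta_2$ of a local maximum*, we have $\nabla F\cdot\bar g\ge c|z|^4$. Moreover, $\|\nabla^{\otimes2}F(\hat\theta+z')\|\le C|z'|^2$ for all $z'$. Hence
$$\mathsf KF-F\ge c\eta|z|^4-C\,\mathbb E\{(|z|^2+|\Delta|^2)|\Delta|^2\}\ge\eta\Big(\frac c2|z|^4-\frac{C|z|^2}n-\frac C{n^2}\Big)\ge-\frac{C\eta}{n^2}.$$

*Within $\delta_2$ of another critical point*, we have $\nabla^{\otimes2}F:S_2\ge1$. A Taylor expansion with third-order remainder gives
$$\mathsf KF-F\ge c\eta|z|^2+\frac{\gamma\eta}{2n}-C\eta^2|z|^2-C(\eta/n)^{3/2}\ge\frac{c\eta}n .$$

*Everywhere else*, we have $\nabla F\cdot\bar g\ge c(1+|\bar g|^2)$. By (E.1), the second-order remainder is at most $C(\eta^2+\eta/n)(1+|\bar g|^2)$. Thus $\mathsf KF-F\ge c\eta$.

For small $\delta_2$, the first region lies in $\mathcal N$. Therefore
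$$\mathsf KF-F\ge\frac{c\eta}n\mathbf 1_{\mathcal N^c}-\frac{C\eta}{n^2}.$$
Sum this inequality along the chain. Since $F$ is bounded above, every starting point $x$ satisfies
$$\limsup_{k\to\infty}\frac1k\sum_{t<k}\mathsf K^t(x,\mathcal N^c)\le\frac Cn .\tag{E.2}$$

### E.3 Completion of the proof

A weak Feller chain on $\mathbb R^d$ has a stationary distribution if its time-averaged mass on some compact set does not tend to zero (Meyn and Tweedie, 2009, Chapter 12). Thus (E.2) gives existence. Integrating (E.2) against any stationary $\nu$, with the reverse Fatou lemma, gives $\nu(\mathcal N^c)\le C/n$. Theorem 1, applied with $\varepsilon/2$, now proves claim 3.

Each $f_B$ is a diffeomorphism, and there are finitely many batches. Hence $\mathsf K$ preserves both absolute continuity and singularity. By uniqueness of the Lebesgue decomposition, the singular part of a stationary distribution is invariant. If it were nonzero, its normalization would be a stationary distribution at distance at least one from every absolutely continuous signed measure. This contradicts claim 3, and proves claim 2.

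Finally, each stationary distribution gives mass at least $1/(2|\mathcal M|)$ to some $\mathcal N_a$. Suppose two of them do so for the same $a$. By claim 3, both dominate $\mathrm N(\hat\theta_a,\hat Q_a/n)/(2|\mathcal M|)$ up to an error of mass $o(1)$, so they are not mutually singular. Distinct ergodic distributions are mutually singular, so there are at most $|\mathcal M|$ of them. ∎
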